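# A SHORT PROOF FOR CORRECTED MATCHING UNDER METRIC PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a simpler proof of the main theorem of *Matching Under Metric Privacy* (Anonymous, 2026). The theorem states that the corrected projected mechanism is locally $\varepsilon$-metric private and has expected excess cost $O(n\sqrt{m\log(2n)}/\varepsilon)$ on arbitrary point sets, where $m\le\min\{n,d\}$. We leave the mechanism and the hypotheses unchanged and replace both main steps of the utility analysis. One algebraic identity controls the two sources of noise at once. One linear substitution, which halves a single coordinate, replaces the computation of all moments on the sphere. The proof is self-contained and gives the constant $18$ when the privacy budget is split equally.

## 1 INTRODUCTION

Minimum-distance matching pairs $n$ public points with $n$ private points in $\mathbb R^d$, for instance announced tasks with the workers who will perform them. Under local metric privacy (Chatzikokolakis et al., 2013), each individual randomizes their point before a server computes the assignment. The question is how much total distance this randomization costs.

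Adding Laplace noise to an $m$-dimensional representation of each point costs at most $2nm/\varepsilon$. Anonymous (2026, Theorem 5) shows that one further noisy distance per individual gives the bound $O(n\sqrt{m\log(2n)}/\varepsilon)$. That proof, the only one we know, treats the two noisy reports in succession and reduces the error to projections of the noise. It then separates the noise into radius and direction, computes all even moments of the direction through a Gaussian comparison, sums them into an exponential moment, and optimizes a parameter.

Two short calculations suffice instead. Both start from a difference of squares.

- The errors at an arbitrary candidate and at the selected candidate satisfy a linear relation with nonnegative weights. This bounds every entry of the reconstructed cost matrix in one step (Lemma 2).
- If the noise has a large component in some direction, then halving that component shortens the noise. Halving has determinant $1/2$ in every dimension, so a large decrease in length is unlikely. This bounds the largest noise projection using only the density and the mean length of the noise (Lemma 3).

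Appendices A–C contain the whole proof. Appendix D discusses earlier work and the origins of the techniques.

## 2 PROBLEM SETUP AND PRELIMINARIES

**Matching and privacy.** Norms are Euclidean and logarithms are natural. The public points are $Q=(q_i)_{i=1}^n$ and the private points are $R=(r_j)_{j=1}^n$, all in $\mathbb R^d$. Put

$$C_{ij}=\|q_i-r_j\|,\qquad u(\sigma)=\sum_i C_{i,\sigma(i)},\qquad \mathrm{OPT}=\min_{\sigma\in S_n}u(\sigma).$$

Individuals report independently. A report $K$, which may depend on $Q$, is *locally $\varepsilon$-metric private* if

$$\Pr[K(x)\in F]\le e^{\varepsilon\|x-x'\|}\Pr[K(x')\in F]\tag{1}$$

for all $x,x'\in\mathbb R^d$ and all measurable $F$. A function of the whole dataset is *$\varepsilon D$-metric private* if it satisfies the same inequality for inputs $R,R'$ with the distance $D(R,R')=\sum_j\|r_j-r_j'\|$. A fixed public rule resolves every tie.

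**Laplace noise.** A Laplace vector of rate $\lambda$ in $\mathbb R^s$ has density proportional to $e^{-\lambda\|w\|}$. By scaling, $\int e^{-\lambda\|w\|}\,dw$ is a constant multiple of $\lambda^{-s}$. Taking the logarithmic derivative in $\lambda$ gives

$$\mathbb E\|Z\|=s/\lambda.\tag{2}$$

## 3 PROJECTION-BASED MATCHING

This section recalls the mechanism of Anonymous (2026) and states its guarantee.

### 3.1 Projected Representation

Translate all points so that $q_1=0$. Let $W$ be the span of $Q$, and let $m=\min\{\dim W+1,d\}$, so that $1\le m\le\min\{n,d\}$. If $m=d$, let $f$ be the identity. Otherwise fix orthonormal coordinates on $W$ and use the map of Narayanan & Nelson (2019),

$$f(x)=\big(P_Wx,\ \|P_{W^\perp}x\|\big)\in\mathbb R^m,$$

where $P$ denotes orthogonal projection. For this map,

$$\|f(x)-f(x')\|^2=\|P_W(x-x')\|^2+\big(\|P_{W^\perp}x\|-\|P_{W^\perp}x'\|\big)^2\le\|x-x'\|^2,$$

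with equality when $x'\in W$. Writing $p_i=f(q_i)$, we therefore have in both cases

$$\|f(x)-f(x')\|\le\|x-x'\|,\qquad \|f(x)-p_i\|=\|x-q_i\|.\tag{3}$$

### 3.2 Corrected Representation

Each individual sends a noisy projected point, followed by a noisy distance to the candidate that appears nearest.

> **Algorithm 1** Corrected projected matching (Anonymous, 2026), with rates $\varepsilon_y,\varepsilon_s>0$
>
> 1. Individual $j$ draws independent Laplace variables $Z_j\in\mathbb R^m$ of rate $\varepsilon_y$ and $\eta_j\in\mathbb R$ of rate $\varepsilon_s$.
> 2. They set $Y_j=f(r_j)+Z_j$ and $a_j=a(Y_j)$, where $a(y)$ is the index of the point $p_i$ nearest to $y$.
> 3. They set $T_j=\max\{0,\|f(r_j)-p_{a_j}\|+\eta_j\}$ and report $(Y_j,T_j)$.
> 4. The server forms $\widehat C_{ij}=\sqrt{T_j^2+\|Y_j-p_i\|^2-\|Y_j-p_{a_j}\|^2}$.
> 5. It returns a permutation $\widehat\sigma$ minimizing $\widehat u(\sigma)=\sum_i\widehat C_{i,\sigma(i)}$.

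**Theorem 1** (Corrected projected matching)**.** *Let $Q,R\in(\mathbb R^d)^n$, and let $\varepsilon_y,\varepsilon_s>0$ have sum $\varepsilon$. Each report in Algorithm 1 is locally $\varepsilon$-metric private, and the joint reports and the matching are $\varepsilon D$-metric private. Furthermore,*

$$\mathbb E[u(\widehat\sigma)]-\mathrm{OPT}\le n\left(\frac{4b}{\varepsilon_y}+\frac{2}{\varepsilon_s}\right),\qquad b=\sqrt{\tfrac83\,m\log(2n)}.\tag{4}$$

*In particular, $\varepsilon_y=\varepsilon_s=\varepsilon/2$ gives*

$$\mathbb E[u(\widehat\sigma)]-\mathrm{OPT}\le\frac{18\,n\sqrt{m\log(2n)}}{\varepsilon}.\tag{5}$$

Appendix C derives the theorem from the two lemmas. The equal split depends only on $\varepsilon$, and there is no restriction on $n$, $d$ or the points. Theorem 1 thus contains Theorem 5 of Anonymous (2026) in full.

## 4 TWO STEPS DISTINGUISH THE PROOFS

Both proofs bound the cost errors by a largest noise projection and then bound its expectation. They carry out these steps differently.

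| | Anonymous (2026, Appendix C) | This paper |
|---|---|---|
| Cost errors | Intermediate distances with an exact scalar, projections on up to $\binom n2$ public differences, then a monotonicity and Lipschitz argument for the noisy scalar | One identity, with projections on the $n$ directions joining the private point to the candidates |
| Largest projection | Gamma radius and uniform direction, all even spherical moments by Gaussian comparison, a power series, then a maximal inequality with an optimized parameter | One substitution of determinant $1/2$, with the Jensen and Cauchy–Schwarz inequalities |

The privacy argument and the passage from cost errors to matching error are routine, and are the same in substance in both proofs. The equal split would also suffice in the original analysis.

The explicit constants differ slightly. The original calculation has $2\sqrt{m\log(2n)}$ in place of our smaller $b$, and $1/\varepsilon_s$ in place of our larger $2/\varepsilon_s$. It also caps the first quantity at $m$. The same cap holds here by (2), because a projection of $Z$ is no longer than $Z$.

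## 5 DISCUSSION

The proof assigns a source to each factor in the bound. The quantity $\sqrt{m\log(2n)}$ is a geometric mean. The factor $m$ comes from the mean length of the noise, and $2n$ is the sum of $n$ Jacobians, each equal to $2$. The choice of the nearest candidate has one role in the error analysis, which is to make a weight nonnegative. We do not address whether another locally private mechanism can attain a better rate.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The arguments use no numerical experiments and have not been checked by a proof assistant.

## A COST ERROR UNDER THE CORRECTION

Fix an individual $j$ and drop that index. By (3), there are unit vectors $v_1,\dots,v_n\in\mathbb R^m$ with $f(r)-p_i=C_iv_i$. If $C_i=0$, any fixed unit vector will do. These vectors depend on the data but not on the noise. Put $M=\max_i|\langle Z,v_i\rangle|$.

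**Lemma 2** (Entrywise error)**.** *For every outcome of the noise and every $i$,*

$$|\widehat C_i-C_i|\le 2M+|\eta|.$$

*Proof.* Write $\delta_\ell=\widehat C_\ell-C_\ell$ for each candidate $\ell$. Since $\widehat C_a=T=\max\{0,C_a+\eta\}$ and $C_a\ge0$, we have $|\delta_a|\le|\eta|$. The weights

$$A=\widehat C_i-\widehat C_a,\qquad B=C_i+C_a$$

are nonnegative, the first because $p_a$ is nearest to $Y$. They satisfy

$$A(\delta_i+\delta_a)+B(\delta_i-\delta_a)=(\widehat C_i^{\,2}-\widehat C_a^{\,2})-(C_i^2-C_a^2)=2C_i\langle Z,v_i\rangle-2C_a\langle Z,v_a\rangle.\tag{6}$$

In the first equality, the terms $-AB$ and $+AB$ cancel. The second follows from $\|Y-p_\ell\|^2=C_\ell^2+2C_\ell\langle Z,v_\ell\rangle+\|Z\|^2$.

The right side of (6) has absolute value at most $2BM$, so

$$(A+B)|\delta_i|\le 2BM+|A-B|\,|\delta_a|\le(A+B)(2M+|\eta|).$$

This proves the claim if $A+B>0$. Otherwise $\widehat C_i=\widehat C_a$ and $C_i=C_a=0$, so $|\delta_i|=|\delta_a|\le|\eta|$. $\square$

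## B THE LARGEST NOISE PROJECTION

**Lemma 3** (Halving one coordinate)**.** *Let $Z\in\mathbb R^m$ be Laplace of rate $\lambda$, let $v_1,\dots,v_n$ be fixed unit vectors, and let $M=\max_i|\langle Z,v_i\rangle|$. Then*

$$\mathbb EM\le\frac1\lambda\sqrt{\tfrac83\,m\log(2n)}.$$

*Proof.* The map $H_i=I-\frac12v_iv_i^\top$ halves the coordinate along $v_i$ and has determinant $\frac12$. Let $X=\max_i(\|Z\|-\|H_iZ\|)$, so that $0\le X\le\|Z\|$. For each $i$,

$$\tfrac34\langle Z,v_i\rangle^2=\|Z\|^2-\|H_iZ\|^2\le2\|Z\|X.$$

Apply Jensen's inequality, bound the maximum by a sum, and substitute $w'=H_iw$:

$$e^{\lambda\mathbb EX}\le\sum_{i=1}^n\mathbb E\,e^{\lambda(\|Z\|-\|H_iZ\|)}=\sum_{i=1}^n\frac{\int e^{-\lambda\|H_iw\|}\,dw}{\int e^{-\lambda\|w\|}\,dw}=2n.$$

By the Cauchy–Schwarz inequality and (2),

$$\mathbb EM\le\mathbb E\sqrt{\tfrac83\|Z\|X}\le\sqrt{\tfrac83\,\mathbb E\|Z\|\;\mathbb EX}\le\sqrt{\frac83\cdot\frac m\lambda\cdot\frac{\log(2n)}\lambda}.\qquad\square$$

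## C PROOF OF THE MATCHING BOUND

*Proof of Theorem 1.*

**Privacy.** On input $x$, the pair consisting of $Y$ and the scalar before clipping has density

$$(y,t)\longmapsto\kappa\exp\Big(-\varepsilon_y\|y-f(x)\|-\varepsilon_s\big|t-\|x-q_{a(y)}\|\big|\Big),$$

where $\kappa$ does not depend on $x$. For fixed $(y,t)$, the exponent is $\varepsilon$-Lipschitz in $x$ by (3). Replacing $x$ by $x'$ therefore changes this density by a factor of at most $e^{\varepsilon\|x-x'\|}$. Replacing $R$ by $R'$ changes the product density of all $n$ pairs by a factor of at most $e^{\varepsilon D(R,R')}$. The reports and the matching are functions of these pairs and $Q$. Integrating over the preimage of an event gives all the privacy claims.

**Utility.** Let $\Delta=\sum_j(2M_j+|\eta_j|)$, with $M_j$ as in Appendix A. A permutation uses each column once, so Lemma 2 gives $|\widehat u(\sigma)-u(\sigma)|\le\Delta$ for all $\sigma$. If $\sigma^*$ is optimal for the true costs, then

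$$u(\widehat\sigma)\le\widehat u(\widehat\sigma)+\Delta\le\widehat u(\sigma^*)+\Delta\le\mathrm{OPT}+2\Delta.$$

Lemma 3 gives $\mathbb EM_j\le b/\varepsilon_y$, and (2) gives $\mathbb E|\eta_j|=1/\varepsilon_s$. This proves (4). For the equal split, (5) follows from $m\log(2n)\ge\log2$ and $8\sqrt{8/3}+4/\sqrt{\log2}<18$. $\square$

## D RELATED WORK

### D.1 Metric-private matching

Chatzikokolakis et al. (2013) develop metric privacy, and the noise used here is the Euclidean case of the $K$-norm mechanism of Hardt & Talwar (2010). Our privacy proof is the usual comparison of densities for such mechanisms.

Anonymous (2026) is the closest work. The corrected mechanism and the theorem are theirs. So are the cancellation of $\|Z\|^2$ used in the second equality of (6), and the plan of bounding each column by a largest noise projection plus $|\eta|$. Our contribution is the two arguments in Appendices A and B.

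A preprint with the same title by Hu et al. (2026) gives the bound $2nm/\varepsilon$ for the uncorrected projection and the tight rate $\Theta(n\min\{d,\log n\}/\varepsilon)$ with a trusted server. Its main text does not treat the corrected mechanism, and it leaves the optimal local rate in high dimension open.

### D.2 Projections of Laplace noise

The order of the bound in Lemma 3 is known, and there are several other routes to it. Asghar et al. (2026) study projections of Laplace noise in connection with nearest-neighbor selection, using a Gamma radius and a sub-Gaussian angular part. Brazitikos & Chasapis (2024) compute the Laplace transform of a one-dimensional marginal from its moments. The Laplace density is also a Gaussian scale mixture, as used for the Bayesian group lasso (Kyung et al., 2010), which reduces the question to Gaussian maxima. Each route first needs a separate distributional calculation, whether it is proved or cited. Lemma 3 needs only (2).

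The devices in that lemma are classical. Bounding an expected maximum by Jensen's inequality and a sum of exponentials is a standard method, commonly attributed to Pisier; see Boucheron et al. (2013, Section 2.5). The original proof uses it as well. The substitution is the Laplace analogue of the rescaling that proves $\mathbb E\,e^{3G^2/8}=2$ for a standard Gaussian $G$.
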